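# On the Convergence of Determinantal Sampling

Claude

*Autonomous unpublished manuscript*

### The Metropolis Algorithm & the Spectrum of the Kernel

## Outline

1. **Introduction: The Cost of Sampling a Multi-Index**
   - Nyström approximation by the Metropolis algorithm
   - Three measures of convergence
   - Main results
2. **Convergence Rates and the Nyström Error**
   - Entropy, by deleting an index
   - Variance, by adding an index
   - Total variation, by using the error as a clock
3. **Extremal Kernels and Examples**
   - Matching lower bounds
   - Polynomial and exponential decay
   - When order $k$ iterations suffice

## 1 Introduction: The Cost of Sampling a Multi-Index

### How long must the sampler run?
*Nyström approximation by the Metropolis algorithm*

Let $G$ be a real $n\times n$ positive semi-definite kernel with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Fix $1\le k<n$ with $\lambda_k>0$, and write
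$$d(I)=\det G_I,\qquad \gamma=\max_iG_{ii},\qquad N=(n-k)\gamma,\qquad s_k=\sum_{l\ge k}\lambda_l .$$
If $d(I)>0$, the Nyström approximation $\tilde G=G_{\cdot I}G_I^{-1}G_{I\cdot}$ has trace error
$$r(I):=\operatorname{tr}(G-\tilde G)=\sum_{j\notin I}\frac{d(I\cup\{j\})}{d(I)}\ \ge\ \sum_{l>|I|}\lambda_l .\tag{1}$$
The identity is the Crabtree–Haynsworth formula. The inequality holds because $\tilde G\preceq G$ has rank $|I|$.

Let $e_m=\sum_{|I|=m}d(I)$, which is the $m$th elementary symmetric function of the eigenvalues. Put $p_m(I)=d(I)/e_m$ for $|I|=m$. Belabbas and Wolfe (2007) draw $I$ from $p:=p_k$. Their argument gives the mean error (see also Deshpande et al., 2006):
$$\bar r=(k+1)\frac{e_{k+1}}{e_k}\le(k+1)\sum_{l>k}\lambda_l .\tag{2}$$

They sample with the following chain on $\Omega=\{I:|I|=k,\ d(I)>0\}$:

- Form $I'$ by swapping a uniform element of $I$ for a uniform element of its complement.
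- Accept $I'$ with probability $\min\{1,d(I')/d(I)\}$.

They report that about $50k$ iterations typically suffice, whereas the general bounds proved since are of order $kn$. The mean error (2) depends only on the spectrum. **Does the spectrum also govern the number of iterations, and through what formula?**

### Three Measures of Convergence
*Variance, entropy and total variation*

Write $\mu(f)$ for the integral of $f$ against a measure $\mu$, and $\operatorname{Ent}_\mu h=\mu(h\log h)-\mu(h)\log\mu(h)$. Let $P$ be the transition matrix and $L=\mathrm{Id}-P$. The Dirichlet form is a sum over unordered pairs differing by one swap:
$$\mathcal D(f,g)=p(f\,Lg)=\sum_{\{I,I'\}}\frac{\min\{d(I),d(I')\}}{k(n-k)e_k}\,\big(f(I)-f(I')\big)\big(g(I)-g(I')\big).\tag{3}$$
As usual, iterations occur at the times of a rate-one Poisson process. The resulting chain $X_t$ has transition matrices $P_t=e^{-tL}$.

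- The *relaxation time* $t_{\rm rel}$ is the least constant with $\operatorname{Var}_pf\le t_{\rm rel}\,\mathcal D(f,f)$ for all $f$.
- The *entropy time* $t_{\rm ent}$ is the least constant with $\operatorname{Ent}_ph\le t_{\rm ent}\,\mathcal D(h,\log h)$ for all $h>0$.
- The *average mixing time* $t_{\rm av}$ is the least $t$ with
$$\beta(t):=\sum_Ip(I)\,\|P_t(I,\cdot)-p\|_{\rm TV}\le\tfrac14 .$$
It is the time needed to turn one sample into a nearly independent one.

### A Formula for the Worst-Case Rate
*Main results*

The answer involves the mean error itself. Define
$$t_*=\frac{kN}{\lambda_k+\bar r}.$$
We prove the following bounds, where $C$ is an absolute constant.

| | Every kernel | Kernels of Theorem 4 |
|---|---|---|
| $t_{\rm rel}$ | $\le5t_*$ | $\ge t_*/4$ |
| $t_{\rm av}$ | $\le Ct_*\log\big(2k\log(3+t_*)\big)$ | $\ge t_*/2$ |
| $t_{\rm ent}$ | $\le kN/s_k$ | $\ge(1-o(1))\,kN/s_k$ |

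The kernels in the last column have unit diagonal. They realize every finitely supported rational profile $(\lambda_l/n)$ with $\lambda_k>0$, for arbitrarily large $n$. The bounds are thus sharp for each such spectrum separately, and they stay bounded as $n$ grows.

## 2 Convergence Rates and the Nyström Error

### Known Properties of Determinantal Laws
*Passing between adjacent cardinalities*

For a multi-index $J$, let $J^-$ be $J$ with a uniformly chosen element deleted. The laws $p_m$ are strongly Rayleigh (Borcea, Brändén and Liggett, 2009), hence strongly log-concave, so the following results apply.

**Lemma 1 (Adjacent Levels).** *Let $1\le m\le\operatorname{rank}G$ and $J\sim p_m$.*

*(a) Let $(Y,Y')$ be either $(J,J^-)$ or $(J^-,J)$. For functions $f$ and $h>0$ of $Y$,*
$$\operatorname{Var}f\le m\,\mathbb E\operatorname{Var}(f\mid Y'),\qquad \operatorname{Ent}h\le m\,\mathbb E\operatorname{Cov}(h,\log h\mid Y').$$

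*(b) One can couple $J$ with $I^*\sim p_{m-1}$ so that $I^*\subset J$.*

The variance bounds are due to Anari et al. (2019), and the entropy bounds to Cryan, Guo and Mousa (2021, Theorem 7). The case $m=1$ follows from Jensen's inequality. Part (b) is Theorem 4.19 of Borcea, Brändén and Liggett (2009), in its coupling form.

### Two Walks Inside the Metropolis Chain
*Fischer's inequality bounds the acceptance probability*

**Lemma 2 (Comparison).** *Let $g$ be a nondecreasing function of $f$.*

*(a) If $I\sim p$, then*
$$k\,\mathbb E\operatorname{Cov}\big(f(I),g(I)\mid I^-\big)\le\frac{kN}{s_k}\,\mathcal D(f,g).$$

*(b) If $\bar r>0$ and $J\sim p_{k+1}$, then*
$$(k+1)\,\mathbb E\operatorname{Cov}\big(f(J^-),g(J^-)\mid J\big)\le\frac{kN}{\bar r}\,\mathcal D(f,g).$$

*Proof.* Each side is a weighted sum of the nonnegative products in (3), so it suffices to compare weights. Fix neighbors $I,I'\in\Omega$, and put $R=I\cap I'$ and $J=I\cup I'$. Fischer's inequality $d(A\cup\{j\})\le\gamma\,d(A)$ gives
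$$\min\{d(I),d(I')\}=\frac{d(I)d(I')}{\max\{d(I),d(I')\}}\ge\frac{d(I)d(I')}{\gamma\,d(R)},\qquad \min\{d(I),d(I')\}\ge\frac{d(J)}\gamma .\tag{4}$$

(a) By (1), deletion produces $R$ with probability $d(R)r(R)/(ke_k)$. Given $R$, the set $I$ has probability $d(I)/(d(R)r(R))$. The weight of the pair on the left is therefore
$$\frac{d(I)d(I')}{e_k\,d(R)\,r(R)}.$$
Now use $r(R)\ge s_k$ and the first bound in (4).

(b) The weight on the left is $d(J)/((k+1)e_{k+1})=d(J)/(\bar re_k)$. Use the second bound in (4). ∎

### The Entropy Rate
*Deleting an index*

**Theorem 1 (Entropy).** *Both $t_{\rm ent}$ and $t_{\rm rel}$ are at most $kN/s_k$. Consequently, from any start $I\in\Omega$,*
$$\|P_t(I,\cdot)-p\|_{\rm TV}^2\le\tfrac12\,e^{-ts_k/(kN)}\log\frac1{p(I)} .\tag{5}$$

*Proof.* Combine Lemma 1(a), for $m=k$, with Lemma 2(a). Relative entropy decays at rate $1/t_{\rm ent}$, so Pinsker's inequality gives (5). ∎

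### The Relaxation Time
*Adding an index*

By (1) and (2), $\lambda_k+\bar r$ lies between $s_k$ and $(k+1)s_k$. The next bound can therefore gain a factor of order $k$ over Theorem 1.

**Theorem 2 (Variance).** *Every kernel satisfies $t_{\rm rel}\,\bar r\le4kN$, and $t_{\rm rel}\le5t_*$.*

Thus the chain can relax slowly only when exact sampling is very accurate.

The difficulty is that the set $J^-$ in Lemma 2(b) does not have law $p$. By (1), its law is biased by the error:
$$q(I)=p(I)\,\frac{r(I)}{\bar r}\ \ge\ \frac{p(I)}{k+1}.\tag{6}$$
Passing from $q$ to $p$ by this density bound would lose the factor just gained. We use the nested coupling instead.

**Lemma 3 (Transfer).** *Let $\bar r>0$ and $\sigma=kN/\bar r$. For all $f$ and $h>0$ on $\Omega$,*
$$\operatorname{Ent}_qh\le\sigma\,\mathcal D(h,\log h),\tag{7}$$
$$\big(p(f)-q(f)\big)^2\le\sigma\,\mathcal D(f,f),\tag{8}$$
$$p\big((f-q(f))^2\big)\le4\sigma\,\mathcal D(f,f).\tag{9}$$

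*Proof.* Lemma 1(a), for $m=k+1$, and Lemma 2(b) give (7). They also give $\operatorname{Var}_qf\le\sigma\mathcal D(f,f)$.

Let $F(J)$ be the average of $f$ over the $k+1$ subsets of $J$ of size $k$. For $J\sim p_{k+1}$,
$$\mathbb EF(J)=q(f),\qquad \operatorname{Var}F(J)\le\operatorname{Var}_qf\le\sigma\mathcal D(f,f).$$
Couple $J$ with $I^*\sim p$ as in Lemma 1(b). Since $I^*$ is one of those $k+1$ subsets,
$$\big(f(I^*)-F(J)\big)^2\le(k+1)\operatorname{Var}\big(f(J^-)\mid J\big).$$
By Lemma 2(b), the right side has mean at most $\sigma\mathcal D(f,f)$. Jensen's inequality now gives (8). The triangle inequality in $L^2$, applied to
$$f(I^*)-q(f)=\big(f(I^*)-F(J)\big)+\big(F(J)-q(f)\big),$$
gives (9). ∎

*Proof of Theorem 2.* The first claim is trivial if $\bar r=0$ and follows from (9) otherwise. Together with Theorem 1, it yields
$$t_{\rm rel}\le\frac{kN}{\max\{\lambda_k,\bar r/4\}}\le\frac{5kN}{\lambda_k+\bar r}.\qquad∎$$

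### Total Variation
*The error as a clock*

Entropy need not decay on the time scale $t_*$, as Theorem 4 will show. From a typical start, total variation distance does, up to a logarithm.

**Theorem 3 (Total Variation).** *There is an absolute constant $C$ such that every kernel satisfies*
$$t_{\rm av}\le C\,t_*\log\big(2k\log(3+t_*)\big).$$

If $\bar r>\lambda_k$, take $q$ and $\sigma$ as in Lemma 3. Otherwise take $q=p$ and $\sigma=kN/s_k$, for which (7)–(9) hold by Theorem 1. In both cases
$$q\ge\frac p{k+1},\qquad t_{\rm rel}\le4\sigma,\qquad\sigma\le2t_* .$$
Put $\phi=q/p$. We show that the chain reaches large sets quickly when time is measured by $\int\phi(X_t)\,dt$, and that this clock usually keeps pace with $t$.

**Lemma 4 (Hitting).** *Let $p(A)\ge3/4$, let $\tau_A$ be the hitting time of $A$, and put*
$$v(I)=\mathbb E_I\int_0^{\tau_A}\phi(X_t)\,dt .$$
*If a measure $\rho$ has mass at most one and $\rho\le e^Kq$ with $K\ge1$, then $\rho(v)\le\sigma(\log K+10)$.*

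*Proof.* The chain is irreducible because $t_{\rm rel}<\infty$, so $v$ is finite. It is nonnegative, vanishes on $A$, and satisfies $Lv=\phi$ off $A$. Hence
$$\mathcal D(g,v)=q(g)\quad\text{for every $g$ vanishing on }A.$$
Taking $g=v$ and using (9) gives $\frac34q(v)^2\le4\sigma q(v)$, so $q(v)\le6\sigma$.

We now adapt Herbst's argument. For $\theta>0$, put $M=q(e^{\theta v})$ and $\psi(\theta)=\theta^{-1}\log M$, so that $\psi(0+)=q(v)$. Taking $g=e^{\theta v}-1$ and using (7),
$$\theta^2M\psi'=\operatorname{Ent}_qe^{\theta v}\le\sigma\theta(M-1).$$
Since $1-1/M\le\min\{1,\log M\}$, we obtain
$$\psi'\le\sigma\min\{1/\theta,\ \psi\}.$$
Integrate the second bound up to $\theta=1/(6\sigma)$, and the first from there to $\theta=K/\sigma$:
$$\psi(K/\sigma)\le\sigma\big(6e^{1/6}+\log(6K)\big)\le\sigma(\log K+9).$$

Enlarge $\rho$ to a probability measure still bounded by $e^Kq$. This can only increase $\rho(v)$. By Jensen's inequality, $\theta\rho(v)\le\log\rho(e^{\theta v})\le K+\theta\psi(\theta)$. Take $\theta=K/\sigma$. ∎

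### Proof of the Total Variation Result I
*A density bound free of $n$*

Let $X_0\sim p$, and let $\pi_x$ be the probability that $x\in X_0$, so that $\sum_x\pi_x=k$. Put
$$S=\{x:\pi_x\ge1/(100k)\},\qquad T_0=4\sigma\log(100k).$$
Then $|S|\le100k^2$. The bound $t_{\rm rel}\le4\sigma$ gives
$$\mathbb P(x\in X_0\cap X_{T_0})\le\pi_x^2+\pi_x/(100k).$$
Summing over $x\notin S$ shows that $X_0\cap X_{T_0}\subset S$ with probability at least $0.98$.

Generate the proposals by independent Poisson clocks of rate $1/(n-k)$, one for each index, ignoring rings of indices currently selected. If $I\cap I'\subset S$, then passing from $I$ to $I'$ requires every clock in $I'\setminus S$ to ring. For such pairs,
$$P_{T_0}(I,I')\le w(I'):=\Big(\frac{T_0}{n-k}\Big)^{|I'\setminus S|}.$$
Moreover,
$$\sum_{|I'|=k}w(I')\le\Big(|S|+\frac{nT_0}{n-k}\Big)^k\le Z:=\big(100k^2+(k+1)T_0\big)^k .$$
Since $X_{T_0}\sim p$, Markov's inequality gives $w(X_{T_0})\le100Z\,p(X_{T_0})$ with probability at least $0.99$.

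Let $\rho_I$ be the restriction of $P_{T_0}(I,\cdot)$ to the states where it is at most $100Zp$. We have shown that:

- $\sum_Ip(I)\rho_I$ has mass at least $0.97$ and is bounded by $p$;
- $\rho_I\le e^Kq$ for every $I$, where $K=\log(100(k+1)Z)$.

### Proof of the Total Variation Result II
*The clock keeps pace*

Solve $Lu=\phi-1$. Then $\mathcal D(u,u)=q(u)-p(u)$, so (8) gives $\mathcal D(u,u)\le\sigma$. The autocovariances of the stationary chain are nonnegative by reversibility. Therefore
$$\operatorname{Var}\int_0^T\phi(X_t)\,dt\le2T\int_0^\infty p\big((\phi-1)P_t(\phi-1)\big)\,dt=2T\mathcal D(u,u)\le2T\sigma .$$
The integral of $\phi(X_t)$ has mean $T$. By Chebyshev's inequality, the function
$$b(I)=\mathbb P_I\Big(\int_0^T\phi(X_t)\,dt<\frac T2\Big)$$
satisfies $p(b)\le8\sigma/T$.

### Proof of the Total Variation Result III
*From hitting to mixing*

Following Basu, Hermon and Peres (2017), we use the maximal inequality of Starr (1966). For a reversible chain,
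$$\big\|\sup_{t\ge0}|P_tf|\big\|_{L^2(p)}\le2\|f\|_{L^2(p)} .$$

Given $B\subset\Omega$, put $f=P_{12\sigma}(1_B-p(B))$, whose norm is at most $e^{-3}/2$. The set $A=\{\sup_t|P_tf|\le1/8\}$ then has $p(A)\ge1-64e^{-6}\ge3/4$. With $v$ as in Lemma 4, the strong Markov property gives, for every $I'$,
$$P_{T+12\sigma}(I',B)-p(B)\le\frac18+\mathbb P_{I'}(\tau_A>T)\le\frac18+b(I')+\frac{2v(I')}T .$$

For each start $I$, choose $B$ to attain the total variation distance at time $T_0+T+12\sigma$. Integrate the last inequality against $\rho_I$, bounding the left side by one on the missing mass, and apply Lemma 4. The function $b$ does not depend on $B$, so averaging over $I\sim p$ yields
$$\beta(T_0+T+12\sigma)\le0.03+\frac18+\frac{8\sigma+2\sigma(\log K+10)}T .$$
For $T=22\sigma(\log K+14)$, this is less than $1/4$. Finally, $\sigma\le2t_*$ and $K=O\big(k\log(2k(3+t_*))\big)$, which proves Theorem 3. ∎

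### Remarks and Discussion
*Relation to earlier work*

- Anari, Oveis Gharan and Rezaei (2016) proved $t_{\rm rel}=O(kn)$ for this chain. Hermon and Salez (2023, Theorem 3) give $t_{\rm rel},t_{\rm ent}\le k(n-k)$. Theorems 2 and 1 divide these bounds by $(\lambda_k+\bar r)/(5\gamma)$ and $s_k/\gamma$. Both factors grow linearly in $n$ for a fixed profile $(\lambda_l/n)$ and unit diagonal.
- Li, Jegelka and Sra (2016) analyze a closely related chain under a contraction condition, obtaining a bound proportional to $k(n-k)$.
- Rezaei and Oveis Gharan (2019) simulate the Gibbs sampler efficiently when the spectrum is not concentrated on its top $k$ eigenvalues. Theorem 1 is the Metropolis counterpart of their idea. The new contributions are the scale $t_*$ in Theorems 2 and 3, and the sharpness results below.
- Anari et al. (2021) prove mixing in $O(k\log k)$ steps for the Gibbs sampler, each step of which weighs all possible replacements. Part I above borrows their idea of first waiting for the initial indices to leave.
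- Anari, Liu and Vuong (2022) obtain $k\operatorname{polylog}n$ steps for a chain that deletes by weight. They require nearly uniform inclusion probabilities, or preprocessing to arrange them.

## 3 Extremal Kernels and Examples

### Cluster Kernels
*Matching lower bounds*

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be integers with sum $n$. The *cluster kernel* is the direct sum of all-ones blocks of these sizes. It has eigenvalues $\lambda_l$ and unit diagonal, so $N=n-k$.

Here $d(I)=1$ if $I$ meets each cluster at most once, and $d(I)=0$ otherwise. The error $r(I)$ is the total size of the clusters that $I$ misses. An element of $I$ in cluster $l$ therefore leaves at rate
$$\frac{\lambda_l-1+r(I)}{kN}.\tag{10}$$
Write $H_m=1+\frac12+\dots+\frac1m$ and $H_0=0$.

**Theorem 4 (Sharpness).** *The cluster kernel has the following properties.*

*(a) If $\lambda_k\ge2$, then $t_{\rm rel}\ge t_*/4$.*

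*(b) If every nonzero $\lambda_l$ is at least $4k$, then*
$$t_{\rm av}\ge\frac{kN}2\max_{1\le m\le k}\frac{H_m}{\lambda_{k-m+1}+\bar r}\ge\frac{t_*}2 .$$

*(c) If $n\to\infty$ with $k$ and the nonzero ratios $\lambda_l/n$ fixed, then $t_{\rm ent}=(1-o(1))\,kN/s_k$.*

Part (a) needs an elementary converse to Newton's inequality.

**Lemma 5 (Reverse Newton Inequality).** *The elementary symmetric functions of $x_1\ge x_2\ge\dots\ge0$ satisfy*
$$e_k^2\le2e_{k-1}e_{k+1}+x_k\,e_{k-1}e_k .$$

*Proof.* Consider a monomial with $k-j$ squared variables and $2j$ linear ones, where $j\ge1$. Its coefficient is $\binom{2j}j$ in $e_k^2$, and $\binom{2j}{j-1}\ge\frac12\binom{2j}j$ in $e_{k-1}e_{k+1}$. The remaining terms of $e_k^2$ are the squares of the terms of $e_k$. They sum to at most $x_1\cdots x_k\,e_k\le x_ke_{k-1}e_k$. ∎

### Proof of the Sharpness Result I
*Variance*

Fix an index $i$ in cluster $k$, and let $e'_m$ denote the symmetric functions with $\lambda_k$ omitted. Lemma 5 gives
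$$e'_ke_k=e'_k(e'_k+\lambda_ke'_{k-1})\le2e'_{k-1}(e'_{k+1}+\lambda_ke'_k)=2e'_{k-1}e_{k+1}.\tag{11}$$
Given $i\in I$, the other $k-1$ indices follow the determinantal law of the remaining clusters. By (2) and (11),
$$\mathbb E[r(I)\mid i\in I]=k\,e'_k/e'_{k-1}\le2\bar r .$$
Let $f$ be the indicator of $i\in I$. Its mean satisfies $0<\pi_i\le1/\lambda_k\le1/2$. By (10),
$$\frac{\mathcal D(f,f)}{\operatorname{Var}_pf}\le\frac{\lambda_k-1+2\bar r}{kN(1-\pi_i)}\le\frac{\lambda_k+4\bar r}{kN}\le\frac4{t_*}.$$

### Proof of the Sharpness Result II
*Total variation*

Let $X_0\sim p$. It meets $k$ distinct clusters, so we can mark $m$ of its elements lying in clusters of size at most $\lambda_{k-m+1}$. Let $U_t$ count the marked elements that have never left by time $t$.

Each departure lowers $H_{U_t}$ by $1/U_t$, and there are $U_t$ candidates. By (10) and stationarity,
$$H_m\,\mathbb P(U_T=0)\le H_m-\mathbb EH_{U_T}\le T\,\frac{\lambda_{k-m+1}+\bar r}{kN}.$$
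An independent sample from $p$ meets $X_0$ with probability at most $k/(4k)=1/4$. Hence $\beta(T)\ge\mathbb P(U_T>0)-1/4$. Thus $\beta(T)\le1/4$ forces $\mathbb P(U_T=0)\ge1/2$, which proves (b).

### Proof of the Sharpness Result III
*Entropy*

Again fix $i$ in cluster $k$. Let $A$ consist of the states that contain $i$ and meet clusters $1,\dots,k$. Let $B$ consist of the other states containing $i$. Then $p(A)=a/n$ for a constant $a>0$, and $p(B)=O(1/n)$.

Set $h=n$ on $A$, $h=n/\log n$ on $B$, and $h=1$ elsewhere. Then $\operatorname{Ent}_ph=a\log n+O(1)$. Three kinds of swap contribute to $\mathcal D(h,\log h)$:

- those removing $i$ from a state of $A$ contribute $(1+o(1))\,\frac{s_k}{kN}\,a\log n$, by (10);
- those between $A$ and $B$ contribute at most $p(A)\,n\log\log n=O(\log\log n)$;
- those removing $i$ from a state of $B$ contribute at most $p(B)\,n=O(1)$.

Hence $t_{\rm ent}\ge(1-o(1))\,kN/s_k$. Theorem 1 gives the reverse bound. ∎

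### Polynomial and Exponential Decay
*Two families of spectra*

Take unit diagonal and $n\ge2k\ge4$.

- **Polynomial decay.** Suppose the nonzero eigenvalues satisfy $\lambda_l\asymp nl^{-\alpha}$ with $\alpha>1$, and the rank is at least $2k$. Guruswami and Sinop (2012) show that $\bar r\le\frac{k+1}{k+1-j}\sum_{l>j}\lambda_l$ for $j\le k$. Taking $j=\lfloor k/2\rfloor$ gives $\bar r\asymp s_k\asymp nk^{1-\alpha}$. For large $n$, the worst-case relaxation and entropy times are $\Theta(k^\alpha)$, and the worst-case $t_{\rm av}$ is $\Theta(k^\alpha\log k)$.
- **Exponential decay.** Suppose the nonzero eigenvalues are proportional to $2^{-l}$, and the rank exceeds $k$. Then $e_j\asymp\lambda_1\cdots\lambda_j$, so $\bar r\asymp k\lambda_k$ while $s_k\asymp\lambda_k$. For large $n$, the worst-case relaxation time is $\Theta(2^k)$, but the worst-case entropy time is $\Theta(k2^k)$.

For both families, no rule for choosing the deleted index improves the order of the worst-case relaxation time. Consider any chain reversible for $p$ in which each outside index enters with probability at most $1/(n-k)$ per step. The indicator of $i\in I$ shows that its relaxation time is at least $(n-k)\pi_i$. For the cluster kernel, (11) gives
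$$(n-k)\pi_i=\frac N{\lambda_k+e'_k/e'_{k-1}}\ge\frac{kN}{k\lambda_k+2\bar r}.$$
This has order $t_*$ whenever $k\lambda_k=O(\bar r)$.

### When Do Order $k$ Iterations Suffice?
*The fraction of the trace in the tail*

**Corollary.** *Let $G$ have unit diagonal, let $n\ge2k$, and put $\eta=s_k/n$. Then*
$$t_{\rm ent}\le\frac k\eta\qquad\text{and}\qquad\frac k{4\sqrt\eta}\le t_*\le\frac k\eta .$$

*Proof.* The upper bounds follow from Theorem 1 and $\lambda_k+\bar r\ge s_k$. For the lower bound, it suffices to show that $\lambda_k+\bar r\le s_k+\sqrt{ns_k}$. We may assume $\bar r>0$.

Since $\bar r$ depends only on the spectrum, compute it for $\operatorname{diag}(\lambda)$. Let $\pi_l$ and $\pi_l^+$ be the inclusion probabilities for this kernel at sizes $k$ and $k+1$, and put $\kappa=e_{k+1}/e_k$. Then
$$\bar r=\sum_l\lambda_l(1-\pi_l),\qquad\lambda_l(1-\pi_l)=\kappa\pi_l^+\le\kappa .$$
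Lemma 1(b) gives $\kappa\pi_l\le\kappa\pi_l^+\le\lambda_l$. By Cauchy–Schwarz,
$$\Big(\sum_{l\le k}\lambda_l(1-\pi_l)\Big)^2\le n\kappa\sum_{l\le k}(1-\pi_l)=n\kappa\sum_{l>k}\pi_l\le ns_k .$$
The terms with $l>k$ contribute at most $s_k-\lambda_k$ to $\bar r$. ∎

With Theorem 4, this shows that a spectral profile guarantees relaxation in $O(k)$ iterations exactly when $\eta$ is bounded away from zero. If $\eta\ge2\%$, every $50k$ iterations reduce the relative entropy by a factor of at least $e$, whatever the value of $n$.

## Summary

- For a given spectral profile, the worst-case relaxation time of the Metropolis sampler is, up to absolute constants,
$$t_*=\frac{k(n-k)\max_iG_{ii}}{\lambda_k+(k+1)e_{k+1}/e_k}.$$
- The same quantity gives the worst-case average mixing time, up to a logarithmic factor independent of $n$.
- The worst-case entropy time is asymptotically $kN/s_k$, which can be larger by a factor of order $k$.
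- Mixing from an adversarial start is not fully determined here. The bound (5) has the optimal scale when $\bar r=O(s_k)$, apart from a logarithm depending on the start. Whether the scale $t_*$ holds from every start for other spectra remains open.
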